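# Peeling Ears: A Short Proof of the Homomorphism Expressivity of GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) determined which patterns five families of Graph Neural Networks (GNNs) can count under homomorphism, describing the answer by nested ear decompositions. We give a short, self-contained proof of their theorem for vertex-labeled, possibly disconnected graphs. The hard direction is that a pattern without a suitable decomposition cannot be counted. We obtain it from a greedy procedure that removes vertices of degree one or two. If the procedure finishes, it has built the decomposition. If it gets stuck, the remaining graph shows directly that the model confuses two graphs with different counts. No tree decompositions, unfolding trees, or monotonicity theorems for games are needed.

## 1 Introduction

A natural way to measure a GNN is to list the patterns whose homomorphism counts it determines. Zhang et al. (2024, Theorem 3.4) found this list for MPNN, Subgraph GNN, Local 2-GNN, Local 2-FGNN, and 2-FGNN. They also showed that these counts carry all the information in the model's output.

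Their proof is long. It connects colors to homomorphism counts through unfolding trees and several factorizations of infinite matrices. It then translates between tree decompositions and nested ear decompositions (NEDs) in both directions. Finally, it imports a game characterization of each model, makes winning strategies monotone, and converts them into tree decompositions. Shorter arguments exist for some of the models (Appendix A), but we know of none that gives the NED descriptions for the two local ones.

**Our contributions.** We prove all five cases using only elementary linear algebra and graph theory. There are three savings.

- **A greedy reduction replaces monotonicity.** Deleting leaves from a connected graph either shows that it is a tree or leaves a subgraph of minimum degree two. We give an analogous dichotomy for NEDs. One parameter $s\in\{0,1,\infty\}$ covers Local 2-GNN, Local 2-FGNN, and 2-FGNN together.
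- **Completeness needs no structure theory.** Interpolation shows that a model's output is determined by *some* patterns that it counts. We never have to decompose these patterns.
- **Disconnected graphs are cheap.** One identity for the Laplacian handles disconnected inputs, and the counterexamples work unchanged for disconnected patterns.

## 2 Preliminary

**Notations.** Graphs are finite, nonempty, simple, and undirected, with vertex labels $\ell$. We write $N(u)$ for the neighborhood of $u$, $F-U$ for vertex deletion, and $\{\!\{\cdot\}\!\}$ for multisets. A homomorphism preserves edges and labels, and $\hom(F,G)$ is the number of homomorphisms from $F$ to $G$.

**Graph neural networks.** Each model colors ordered pairs of vertices. The color $\chi^{(t+1)}(u,v)$ consists of $\chi^{(t)}(u,v)$ and the multisets in Table 1, formed from the round-$t$ colors.

| Model | Initial color of $(u,v)$ | Multisets |
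|---|---|---|
| MPNN ($\mathsf{MP}$) | $\ell(u),\ell(v)$ | $\{\!\{\chi(u,w):w\in N(v)\}\!\}$ |
| Subgraph GNN ($\mathsf{Sub}$) | $\ell(u),\ell(v),\mathbb I[u=v]$ | $\{\!\{\chi(u,w):w\in N(v)\}\!\}$ |
| Local 2-GNN ($\mathsf L$) | $\ell(u),\ell(v),\mathbb I[u=v],\mathbb I[uv\in E]$ | $\{\!\{\chi(u,w):w\in N(v)\}\!\}$ and $\{\!\{\chi(w,v):w\in N(u)\}\!\}$ |
| Local 2-FGNN ($\mathsf{LF}$) | as for $\mathsf L$ | $\{\!\{(\chi(u,w),\chi(w,v)):w\in N(u)\cup N(v)\}\!\}$ |
| 2-FGNN ($\mathsf F$) | as for $\mathsf L$ | $\{\!\{(\chi(u,w),\chi(w,v)):w\in V\}\!\}$ |

*Table 1: The five models.*

Two pairs, possibly in different graphs, have the same *stable color* $\chi$ if their colors agree in every round. The *node feature* of $u$ is $\chi_G(u)=\{\!\{\chi_G(u,v):v\in V_G\}\!\}$. The *graph representation* is $\chi^M(G)=\{\!\{\chi_G(u):u\in V_G\}\!\}$.

The first two rows are normalized for uniformity. For MPNN, our color of $(u,v)$ amounts to $\ell(u)$ together with the usual color of $v$. For Subgraph GNN we added $\ell(u)$, which the usual node feature already records in its unique marked entry. Neither change affects which graphs have equal representations.

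## 3 Homomorphism Expressivity of Graph Neural Networks

### 3.1 Homomorphism expressivity

We say that $M$ *counts* $F$ if $\chi^M(G)=\chi^M(H)$ implies $\hom(F,G)=\hom(F,H)$ for all $G,H$.

**Definition 3.1** (Zhang et al., 2024). A family $\mathcal F^M$ is the *homomorphism expressivity* of $M$ if:

- (a) for all $G,H$, we have $\chi^M(G)=\chi^M(H)$ exactly when $\hom(F,G)=\hom(F,H)$ for every $F\in\mathcal F^M$;
- (b) $M$ counts no graph outside $\mathcal F^M$.

### 3.2 Main results

**Definition 3.2** (Eppstein, 1992; Zhang et al., 2024). A *NED* of a connected graph is a partition of its edges into simple paths $P_1,\dots,P_m$, called *ears*, subject to two conditions.

- Each $P_j$ with $j>1$ has a *parent* $P_i$, $i<j$, that contains one or both of its endpoints. No other vertex of $P_j$ lies on an earlier ear. The *interval* $I(P_j)$ is the subpath of $P_i$ between these endpoints, and is empty if there is only one.
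- For $1<j<k$, either $I(P_j)$ and $I(P_k)$ share no edge, or $I(P_j)\subseteq I(P_k)$.

The NED is

- *endpoint-shared* if some vertex is an endpoint of every ear with a nonempty interval;
- *strong* if $I(P_j)\subseteq I(P_k)$ whenever $j<k$ and the two ears have the same parent;
- *almost-strong* if that inclusion holds whenever, in addition, $I(P_j)$ has more than one edge.

A general graph has a NED of a given kind if each of its components does. An isolated vertex has the empty NED.

**Theorem 3.3** (Zhang et al., 2024, Theorem 3.4). *Each model in Table 1 has a unique homomorphism expressivity, namely:*

- $\mathcal F^{\mathsf{MP}}$*: the forests;*
- $\mathcal F^{\mathsf{Sub}}$*: the graphs with an endpoint-shared NED;*
- $\mathcal F^{\mathsf{L}}$*: the graphs with a strong NED;*
- $\mathcal F^{\mathsf{LF}}$*: the graphs with an almost-strong NED;*
- $\mathcal F^{\mathsf{F}}$*: the graphs with a NED.*

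**Remark 3.4.** The original definition lists the ears of all components in one sequence. Its shared endpoint must be understood per component, as above. Indeed, a model that counts a triangle also counts two disjoint triangles, whose ears cannot share one endpoint.

Appendix C gives the full proof in three parts. Part 1 shows that the patterns counted by $M$ determine $\chi^M$, so $\mathcal F^M$ exists and consists of exactly these patterns. Part 2 evaluates homomorphism counts along a NED, showing that the listed patterns are counted. Part 3 runs the greedy reduction on any other pattern $F$. Where it stops, each remaining vertex has either three exits, or two exits that cannot be blocked from an adjacent position. This lets us keep the twist in a Fürer graph of $F$ out of the model's sight forever.

**Discussions with Zhang et al. (2024).** The statement, and the use of Fürer graphs of $F$ as counterexamples, are theirs. They start from an arbitrary strategy that catches the twist and must reorganize it into a decomposition. We try to build the decomposition first, and read off from a failed attempt how the twist escapes. Strategies of the pursuer never have to be analyzed.

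## 4 Implications

The proof gives a membership test that needs no backtracking. The reductions are defined in Appendix C.4.

**Corollary 4.1.** *Let $M=\mathsf L,\mathsf{LF},\mathsf F$ and $s=0,1,\infty$, respectively. Let $F$ be connected with at least one edge, and apply the reductions for $s$ in any order until none applies. Then $F\in\mathcal F^M$ if and only if a single edge remains.*

*Proof.* If one edge remains, apply Fact C.2 and Theorem 3.3. Otherwise apply Lemmas C.9, C.11, and C.12. ∎

**Example 4.2.** Take three vertices and join each two of them by two paths of length two. For $s=1$ the reduction stops at a triangle, while for $s=\infty$ it finishes. So this graph lies in $\mathcal F^{\mathsf F}\setminus\mathcal F^{\mathsf{LF}}$. If we also make the three vertices pairwise adjacent, the reduction finishes for $s=1$. Hence $\mathcal F^{\mathsf{LF}}$ is not closed under subgraphs.

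## 5 Conclusion

Three of the pattern families in Theorem 3.3 arise from a single series-parallel reduction, and differ only in when a series step is allowed. The other two are governed by cycles. In every case, the obstruction to a decomposition also explains why the model fails to count the pattern.

# Appendix

## A More Related Work

**Other proofs of individual cases.** Property (a) for MPNN and 2-FGNN goes back to Dvořák (2010) and Dell et al. (2018). Rattan and Seppelt (2023) give such a characterization for refinement with one individualized vertex. Roberson (2022) proved maximality for forests and for treewidth two, and Neuen (2023) for every treewidth bound.

Neuen and Seppelt (2026) give combinatorial proofs of maximality for bounded treewidth and for disjoint unions of graphs of bounded feedback vertex number. The latter covers the pattern family of Subgraph GNN. Their closure lemma assumes a subgraph-closed class, which $\mathcal F^{\mathsf{LF}}$ is not (Example 4.2). Zhou and Zhang (2024) treat a broad class of folklore-type models and describe the patterns by a cops-and-robber game instead of by NEDs. Mescoff et al. (2022) prove monotonicity for a search game whose sliding moves resemble those of Local 2-GNN.

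**Sources of the ideas used here.** Part 1 is Dvořák's interpolation argument, in the matrix language of Mančinska and Roberson (2020), Grohe et al. (2022), and Rattan and Seppelt (2023). Lemma C.5 is a form of the fact, shown by Zhang et al. (2023), that local aggregation can simulate global aggregation. Series-parallel reduction is classical (Duffin, 1965), and its connection to NEDs is due to Eppstein (1992).

The counterexample graphs come from Cai et al. (1992) and Fürer (2001). We use Roberson's presentation, and Lemma C.9 with its proof is his. Lemma C.11 adapts the standard technique of moving the twist along a robber's path (Dawar and Richerby, 2007; Neuen, 2023; Zhang et al., 2023). Our refuges are modeled on the havens of Seymour and Thomas (1993).

What we add is the restricted reduction, the refuge extracted from it (Lemma C.12), and the arrangement that makes these suffice. Everything we use is proved below.

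## B Limitations and Open Directions

Zhang et al. (2024) also extend their main theorem to node-level, edge-level, and higher-order settings. We do not reprove those extensions. Our reduction relies on separators of size at most two, and we do not know a higher-order analogue.

## C Proof of Theorem 3.3

### C.1 Preliminary

Assign $s=0,1,\infty$ to the models $\mathsf L,\mathsf{LF},\mathsf F$, respectively. An interval is *long* if it has more than $s$ edges. We first restate Definition 3.2 recursively.

**Definition C.1.** An *$s$-link* is a graph built as follows. Take a path $P$ with at least one edge, called the *spine*. Its ends are the *terminals*. Glue to $P$ zero or more smaller $s$-links, called *branches*, each by one or both of its terminals, making no other identifications. The *interval* of a branch is the subpath of $P$ between its gluing points, and is empty if there is only one. We require that:

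- any two intervals are edge-disjoint or comparable under inclusion;
- any two long intervals are comparable.

The link is *thick* if some interval on its spine is long, and *thin* otherwise. Its *ears* are its spine and, recursively, the ears of its branches. A link always comes with a fixed construction.

**Fact C.2.** *A connected graph with an edge has a strong, almost-strong, or arbitrary NED if and only if it is an $s$-link for $s=0$, $1$, or $\infty$, respectively. The two descriptions have the same ears and intervals.*

*Proof.* In a NED, a vertex of an ear lies either on the parent or on no earlier ear. So the ears through a given vertex form a subtree of the parent tree. Hence an ear together with its descendants meets the other ears only in the endpoints that it has on its parent. This is the recursive structure of a link, and the conditions on intervals carry over.

Conversely, list the ears of a link by depth, with siblings in order of nondecreasing interval length. This is a NED of the required kind. ∎

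We also use **interpolation**. Suppose a linear space of real functions on a finite set contains the constants and is closed under products. Call two points equivalent if no function in the space separates them. Then the space contains every function that is constant on equivalence classes. Indeed, the indicator of the class of $p$ is the product, over all $q$ outside that class, of $(f_q-f_q(q))/(f_q(p)-f_q(q))$, where $f_q$ separates $p$ from $q$.

### C.2 Part 1: existence

Fix $M$ and two disjoint graphs $G,H$. View real functions on $V_G^2\cup V_H^2$ as block-diagonal matrices. Let $\mathcal A$ be the space of those whose entries depend only on the stable color of the pair.

Write $\circ$ for the entrywise product. Let $\mathbf A,\mathbf I,\mathbf J$ be the adjacency, identity, and blockwise all-ones matrices, and let $\mathbf J_{ab}$ indicate the pairs with labels $(a,b)$. The *generators* and *operations* of each model are as follows.

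| Model | Generators | Operations |
|---|---|---|
| $\mathsf{MP}$ | $\mathbf J_{ab}$ | $X\circ Y,\ X\mathbf A$ |
| $\mathsf{Sub}$ | $\mathbf J_{ab},\mathbf I$ | $X\circ Y,\ X\mathbf A$ |
| $\mathsf L$ | $\mathbf J_{ab},\mathbf I,\mathbf A$ | $X\circ Y,\ X\mathbf A,\ \mathbf AX$ |
| $\mathsf{LF}$ | $\mathbf J_{ab},\mathbf I,\mathbf A$ | $X\circ Y,\ X(\mathbf A\circ Y),\ (\mathbf A\circ X)Y$ |
| $\mathsf F$ | $\mathbf J_{ab},\mathbf I,\mathbf A$ | $X\circ Y,\ XY$ |

**Lemma C.3.** *$\mathcal A$ is the smallest linear space that contains the generators and is closed under the operations.*

*Proof.* Clearly $\mathcal A$ contains the generators and is closed under $\circ$. The color partition of $V_G^2\cup V_H^2$ eventually stops changing, so pairs of equal stable color have equal multisets of stable colors in Table 1. For $X,Y\in\mathcal A$, each entry of a listed matrix product is a sum over such a multiset. So $\mathcal A$ is closed under all the operations.

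Let $\mathcal B$ be any space with these properties. It contains $\mathbf J=\sum_{a,b}\mathbf J_{ab}$, so interpolation applies. We show by induction on $t$ that $\mathcal B$ contains the indicator of every round-$t$ color. For $t=0$, the generators determine the color. If $X,Y$ indicate round-$t$ colors, the multiplicities in the multisets of Table 1 are the entries of
$$X\mathbf A,\qquad \mathbf AX,\qquad (\mathbf A\circ X)Y+X(\mathbf A\circ Y)-(\mathbf A\circ X)(\mathbf A\circ Y),\qquad\text{or}\qquad XY,$$
according to the model. Thus matrices in $\mathcal B$ determine the round-$(t+1)$ color, and interpolation completes the step. Hence $\mathcal A\subseteq\mathcal B$. ∎

For a graph $T$ with two roots, which may coincide, let $h_T(u,v)$ count the homomorphisms that send the roots to $u$ and $v$.

**Lemma C.4.** *If $\hom(F,G)=\hom(F,H)$ for every $F$ counted by $M$, then $\chi^M(G)=\chi^M(H)$.*

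*Proof.* A *term* is an expression in the generators and operations in which each generator, and the result of each operation, is multiplied entrywise by some $\mathbf J_{ab}$. By Lemma C.3 and multilinearity, the terms span $\mathcal A$.

By induction, each term is either always zero or equal to $h_T$ for a labeled graph $T$ that does not depend on $G,H$:

- The generators give two isolated vertices, one vertex, or one edge.
- An entrywise product identifies corresponding roots, and repeated edges are merged.
- A matrix product identifies the second root of one factor with the first root of the other. A factor $\mathbf A$ is an edge, whose free end is labeled by the subsequent $\mathbf J_{ab}$.
- A loop or a conflict of labels gives zero.

For a label $a$ and terms $X_1,\dots,X_k$ with $k\ge0$, consider the function
$$f(u)=\mathbb I[\ell(u)=a]\prod_{i=1}^k\sum_vX_i(u,v)$$
on $V_G\cup V_H$. Unless $f$ is always zero, $\sum_{u\in V_G}f(u)=\hom(F,G)$, where $F$ is obtained by gluing the graphs of the $X_i$ at their first roots to one vertex labeled $a$. The same holds for $H$. For every choice of $G,H$, the value $f(u)$ depends only on the node feature of $u$. So $M$ counts $F$, and by hypothesis $f$ has equal sums over $V_G$ and $V_H$.

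The span of these functions contains the constants and is closed under products. It separates distinct node features, because the terms span the indicators of the stable colors. By interpolation it contains the indicator of each node feature. Each node feature therefore occurs equally often in $G$ and $H$. ∎

So the family of all graphs counted by $M$ satisfies Definition 3.1. It is the only such family: by (a) every member is counted, and by (b) every counted graph is a member. It remains to identify the counted graphs.

### C.3 Part 2: counting along ears

In every model, $\mathcal A$ is closed under $X\mapsto X\mathbf A$. For $\mathsf L,\mathsf{LF},\mathsf F$ it is also closed under $X\mapsto\mathbf AX$. (For $\mathsf{LF}$, use $\mathbf A=\mathbf A\circ\mathbf J$.)

**Lemma C.5.** *Let $M\in\{\mathsf L,\mathsf{LF},\mathsf F\}$, and let $X\in\mathcal A$ vanish on pairs from different components. For $u,v$ in the same component, put $X^{\rm row}(u,v)=\sum_wX(u,w)$ and $X^{\rm col}(u,v)=\sum_wX(w,v)$. Set both to zero elsewhere. Then $X^{\rm row},X^{\rm col}\in\mathcal A$.*

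*Proof.* Let $\Delta$ be the Laplacian of $G\cup H$. For $Y\in\mathcal A$ we have $Y\Delta=Y\circ(\mathbf J\mathbf A)-Y\mathbf A\in\mathcal A$. Since $\Delta$ is symmetric, the orthogonal projection $\Pi$ onto its kernel is a polynomial in $\Delta$. Hence $X\Pi$ and $\Pi=\mathbf I\Pi$ lie in $\mathcal A$.

Now $\Pi(u,v)=1/|C|$ if $u,v$ lie in the same component $C$, and $\Pi(u,v)=0$ otherwise. So $X^{\rm row}$ is the entrywise quotient of $X\Pi$ by $\Pi$, taken to be zero where $\Pi$ is zero. This depends only on the stable color. The argument for $X^{\rm col}$ is symmetric. ∎

**Lemma C.6.** *Let $M\in\{\mathsf L,\mathsf{LF},\mathsf F\}$. For every $s$-link $L$, rooted at its terminals in either order, $h_L\in\mathcal A$.*

*Proof.* We use induction on the number of edges. Let the spine $P$ run from $x$ to $y$, with labels $a$ and $b$. If $L$ is an edge, then $h_L=\mathbf A\circ\mathbf J_{ab}$.

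Suppose some branch $B$ has interval $P$, or is glued only at $x$, or only at $y$. Removing it leaves a link $L'$. With the roots of $B$ suitably ordered, $h_L$ equals $h_{L'}\circ h_B$, $h_{L'}\circ h_B^{\rm row}$, or $h_{L'}\circ h_B^{\rm col}$, and we are done.

Otherwise $P$ has at least two edges and every interval is a proper subpath. We choose an inner vertex $z$ of $P$ that is not an inner vertex of any interval.

- If $s=\infty$, take an end, other than $x$ and $y$, of a maximal nonempty interval. If all intervals are empty, take any inner vertex.
- If $s\le1$, the long intervals form a chain, so they all miss one end edge of $P$. By symmetry let it be $xz$. The other intervals have no inner vertices.

Cut $L$ at $z$ into links $L_1$ from $x$ to $z$ and $L_2$ from $z$ to $y$, giving $L_2$ the branches glued only at $z$. Then $h_L=h_{L_1}h_{L_2}$. For $s=\infty$ this product is an operation of the model. For $s=1$ it is too, since $h_{L_1}=\mathbf A\circ h_{L_1}$. For $s=0$, the link $L_1$ is just the edge $xz$, so $h_L=(\mathbf Ah_{L_2})\circ\mathbf J_{ab}$. ∎

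**Corollary C.7.** *Each model counts the graphs listed for it in Theorem 3.3.*

*Proof.* Every model counts single vertices, and $\hom(F,G)$ is multiplicative over the components of $F$. So let $F$ be connected with an edge. For $\mathsf L,\mathsf{LF},\mathsf F$, use Fact C.2, Lemma C.6, and $\hom(F,G)=\sum_{u,v\in V_G}h_F(u,v)$.

For $\mathsf{Sub}$, let $o$ be the shared endpoint. Each ear meets the earlier ones in at most one vertex other than $o$, so $F-o$ is a forest. Root each of its trees. For a vertex $p\ne o$, let $F_p$ be induced by $o$, $p$, and the descendants of $p$, with roots $(o,p)$. Then $h_{F_p}$ is the entrywise product of

- $\mathbf J_{\ell(o)\ell(p)}$,
- $h_{F_q}\mathbf A$ for each child $q$ of $p$, and
- $\mathbf A=\mathbf I\mathbf A$, if $op$ is an edge.

By induction $h_{F_p}\in\mathcal A$. With $p$ ranging over the tree roots, $\hom(F,G)=\sum_u\prod_p\sum_vh_{F_p}(u,v)$, which is determined by $\chi^{\mathsf{Sub}}(G)$.

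For $\mathsf{MP}$ and a tree $F$, use the same recursion without $o$, with first factor $\sum_a\mathbf J_{a\ell(p)}$. At the root it gives a matrix in $\mathcal A$ whose row sums are $\hom(F,G)$ on $G$ and $\hom(F,H)$ on $H$. ∎

### C.4 Part 3: maximality

**The reduction.** Fix $s$, and let $F$ be connected with an edge. A *skeleton* of $F$ is a connected simple graph $K$ on at least two vertices of $F$, together with an $s$-link $L_{xy}\subseteq F$ with terminals $x,y$ for each edge $xy$ of $K$. We require that:

- the links partition $E_F$;
- a non-terminal vertex of a link lies in no other link;
- the spine of $L_{xy}$ is a shortest $x$–$y$ path in $L_{xy}$.

The graph $F$ is its own skeleton, with single edges as links. While $K$ has at least three vertices, we may remove a vertex $x$ from $K$ by either of two *reductions*.

1. **$x$ has exactly one neighbor $y$.** Choose another edge $yz$ of $K$, and make $L_{xy}$ a branch of $L_{yz}$, glued only at $y$.
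2. **$x$ has exactly two neighbors $y,z$, and $L_{xy}$ or $L_{xz}$ is thin.** Concatenate the two spines, keeping all branches. This gives a link from $y$ to $z$. If $yz$ is not an edge of $K$, add it with this link. Otherwise there are now two links from $y$ to $z$. Keep one with the shorter spine, and make the other a branch of it.

Both reductions produce skeletons. After concatenation, all long intervals come from one of the two links, so they are still comparable. A new branch has as its interval either the empty set or the whole spine, and these are comparable with every interval. Spines remain shortest, because terminal distances add in series and take the minimum in parallel.

Apply reductions until none is possible. If $K$ is a single edge, then $F$ is an $s$-link. Otherwise we call $K$ *stuck*: **every vertex has degree at least two, and both links at each vertex of degree two are thick.**

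The same procedure produces endpoint-shared NEDs.

**Lemma C.8.** *If $F$ is connected and $F-o$ is a forest for some $o\in V_F$, then $F$ has an endpoint-shared NED.*

*Proof.* We may assume $F$ has an edge. Take $s=\infty$, so that all links are thin. As long as $K-o$ is a forest, some $x\ne o$ has at most one neighbor other than $o$. Always reduce such an $x$. Any new edge of $K$ ends at $o$, so $K-o$ stays a forest and we reach a single edge. An ear acquires a nonempty interval only when Reduction 2 merges two links from $y$ to $z$. Its endpoints are then $y$ and $z$, one of which is $o$. Apply Fact C.2. ∎

**Fürer graphs.** Now let $F$ be any graph, and let $E(x)$ be the set of edges at $x$. For $r\in V_F$, the graph $G_r$ has the vertices
$$(x,\sigma)\quad\text{with}\quad x\in V_F,\quad\sigma\in\mathbb F_2^{E(x)},\quad\sum_{e\in E(x)}\sigma(e)=\mathbb I[x=r].$$
The vertex $(x,\sigma)$ lies *over* $x$ and has label $\ell(x)$. It is adjacent to $(y,\tau)$ if $xy\in E_F$ and $\sigma(xy)=\tau(xy)$. We call $r$ the *twist*. The graph $G$ is defined in the same way with all sums equal to zero. We need two properties.

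- **(F1)** $G$ and $G_r$ coincide after the vertices over $r$ are deleted.
- **(F2)** A path from $r$ to $r'$ in $F$ gives an isomorphism $G_r\to G_{r'}$ that preserves first coordinates and fixes every vertex not over the path.

The first is immediate. For the second, add $1$ to $\sigma(e)$ whenever $e$ is on the path. This preserves adjacency and changes the sum only at the two ends.

**Lemma C.9** (Roberson, 2022). *For every $r\in V_F$, we have $\hom(F,G)>\hom(F,G_r)$.*

*Proof.* A homomorphism $F\to G_r$ has the form $x\mapsto(\varphi(x),\sigma_x)$, where $\varphi:F\to F$ is a homomorphism. For fixed $\varphi$, the conditions on the $\sigma_x$ form a linear system over $\mathbb F_2$. The corresponding system for $G$ is its homogeneous version, which has at least as many solutions.

For $\varphi=\mathrm{id}$, the homogeneous system has the zero solution, while the system for $G_r$ has none. Indeed, its edge equations $\sigma_x(xy)=\sigma_y(xy)$ force $\sum_x\sum_e\sigma_x(e)=0$, and its vertex equations force this sum to be $1$. ∎

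**Hiding the twist.** A *move* at $(u,v)\in V_F^2$ consists of one of the model's multisets in Table 1 and a vertex $w\in V_F$ in its range. The *successors* of the move are the pairs whose colors that multiset records for $w$: either $(u,w)$, or $(w,v)$, or both.

**Definition C.10.** A *refuge* in a component $F_1$ of $F$ assigns to each $(u,v)\in V_F^2$ a set $S(u,v)\subseteq V_{F_1}$. This set is a possibly empty union of components of $F-\{u,v\}$, and the following must hold:

> $(\ast)$ For each such component $C\subseteq S(u,v)$ and each move at $(u,v)$, some vertex of $C$ lies in $S(q)$ for all successors $q$ of the move.

The refuge *covers* $u$ if some component of $F-u$ meets $S(u,v)$ for every $v\in V_F$.

**Lemma C.11.** *Let $r_0\in V_{F_1}$. If a refuge in $F_1$ covers $u$, then the vertices over $u$ have the same multiset of node features in $G$ and in $G_{r_0}$. If it covers every vertex, then $\chi^M(G)=\chi^M(G_{r_0})$.*

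*Proof.* We first show by induction on $t$ that, for all $u,v$,
$$\chi^{(t)}_G(\xi,\eta)=\chi^{(t)}_{G_r}(\xi,\eta)\quad\text{whenever $\xi,\eta$ lie over $u,v$ and }r\in S(u,v).\tag{1}$$
For $t=0$ this follows from (F1). For the step, take one of the multisets at $(\xi,\eta)$. Split it into parts according to the vertex $w\in V_F$ under the aggregated vertex. Adjacent vertices lie over adjacent vertices, so the $w$-part is empty in both graphs unless $w$ gives a move at $(u,v)$.

If it does, apply $(\ast)$ to the component of $r$ to obtain a vertex $r'$. Every successor contains $w$, so $r'\notin\{u,v,w\}$. By (F2), applied to an $r$–$r'$ path avoiding $u$ and $v$, the $w$-part is the same in $G_r$ and $G_{r'}$. By (F1), it ranges over the same vertices in $G_{r'}$ and $G$. By induction, each of these vertices contributes the same colors in both graphs. This proves (1).

Now let the component $D$ of $F-u$ witness that $u$ is covered. Fix $r\in D$ and $\xi$ over $u$. For each $v$, pick $r'\in D\cap S(u,v)$. The multiset $\{\!\{\chi(\xi,\eta):\eta\text{ over }v\}\!\}$ is the same in $G_r$ and $G_{r'}$ by (F2), applied to a path in $D$. It is the same in $G_{r'}$ and $G$ by (1). Taking the union over $v$ gives $\chi_{G_r}(\xi)=\chi_G(\xi)$. Finally, (F2) gives an isomorphism $G_r\to G_{r_0}$ that preserves first coordinates. ∎

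By Lemmas C.9 and C.11, $M$ does not count $F$ if some refuge covers every vertex. The next lemma is the central step.

**Lemma C.12.** *Let $M\in\{\mathsf L,\mathsf{LF},\mathsf F\}$. If a component of $F$ has a stuck skeleton $K$, then some refuge covers every vertex of $F$.*

*Proof.* For each edge $xy$ of $K$, choose a subpath $I_{xy}$ of its spine: a long interval if $L_{xy}$ is thick, and the whole spine otherwise. For $x\in V_K$, let $B_x$ consist of the vertices on the spines at $x$, from $x$ up to and including the nearer end of each $I_{xy}$. The sets $B_x$ are connected and pairwise disjoint.

For fixed $x$ and each neighbor $y$ of $x$ in $K$, define the *exit*
$$R_y=(V_{L_{xy}}\cup B_y)\setminus B_x.$$
Links meet only in terminals and $K$ is simple, so the exits of $x$ are pairwise disjoint. Each $B_x\cup R_y$ is connected and contains $B_y$.

Let $S(u,v)$ be the union of those components of $F-\{u,v\}$ that contain a whole set $B_x$.

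*Every vertex $u$ is covered.* Choose $x$ with $u\notin B_x$. As $x$ has at least two exits, some $R_y$ misses $u$. So one component of $F-u$ contains both $B_x$ and $B_y$, and any $v$ misses one of these two sets.

*Condition $(\ast)$ holds.* Let $C\supseteq B_x$ be a component of $F-\{u,v\}$, and consider a move with vertex $w$. If some $B_y\subseteq C$ misses $w$, then it misses every successor, and the vertex $y$ satisfies $(\ast)$. So assume that $w\in B_x$ and that $C$ contains no other $B_y$.

Then every exit of $x$ contains $u$ or $v$. Hence $x$ has exactly two exits, one containing $u$ and the other $v$. Since $K$ is stuck, both links at $x$ are thick. In particular $s\le1$, so the move ranges over neighbors of $u$ or $v$. By symmetry, assume that $w\in N(u)$ and, if $M=\mathsf L$, that the successor is $(w,v)$.

Let $R_y$ be the exit containing $u$. Then $v$ lies outside $L_{xy}$ and $B_y$. Let $a\in B_x$ and $b\in B_y$ be the ends of $I_{xy}$, and let $Q$ be the spine of a branch with this interval. The paths $I_{xy}$ and $Q$ both join $a$ to $b$, and they share no edge or inner vertex.

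If $u\notin B_y$, one of these paths avoids $u$. This gives $B_y\subseteq C$, contrary to assumption. So $u\in B_y$, and the edge $wu$ joins $B_x$ to $B_y$. This edge must lie in $L_{xy}$, with both ends on the spine. The spine is a shortest path, so $w=a$, $u=b$, and $I_{xy}$ is the single edge $ab$. As $I_{xy}$ is long, $s=0$. Thus $M=\mathsf L$, and the only successor is $(w,v)$.

Since $F$ is simple, $Q$ has an inner vertex $r$. Following $Q$ from $r$ to $a$ avoids $u$ and $v$, so $r\in C$. Following $Q$ from $r$ to $b$ avoids $w$ and $v$, and so does $B_y$. Hence $r\in S(w,v)$, as required. ∎

**Proof of Theorem 3.3.** By Part 1 and Corollary C.7, it remains to show that $M$ counts no graph $F$ outside its listed family.

*Local 2-GNN, Local 2-FGNN, and 2-FGNN.* By Fact C.2, some component of $F$ has an edge and is not an $s$-link. Its reduction ends in a stuck skeleton. Apply Lemmas C.12, C.11, and C.9.

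*Subgraph GNN.* We first construct a refuge in an arbitrary component $F_1$ of an arbitrary graph $F$. If $F_1-u$ contains a cycle, fix one, $Z_u$, and let $S(u,v)$ be the union of the components of $F-\{u,v\}$ that meet $Z_u$. For all other $u$, let $S(u,v)=\emptyset$.

To check $(\ast)$, take $r\in C\cap Z_u$ and a move with successor $(u,w)$. If $r\ne w$, then $r$ works. If $r=w$, a neighbor of $r$ on $Z_u$ other than $v$ works. Whenever $Z_u$ exists, the component of $F-u$ containing it shows that $u$ is covered.

If $F$ has no endpoint-shared NED, Lemma C.8 gives a component $F_1$ for which $Z_u$ exists for every $u\in V_F$. Apply Lemmas C.11 and C.9.

*MPNN.* Let a component $F_1$ of $F$ contain a cycle, and fix $r_0\in V_{F_1}$. Add an isolated vertex $o$ to $F$. This adds one isolated vertex to each of $G$ and $G_{r_0}$. The refuge just constructed covers $o$, so by Lemma C.11 the two new vertices have the same Subgraph GNN node feature. Apart from its marked entry, this feature is the multiset of MPNN colors of $G$ or $G_{r_0}$, respectively, because no other vertex is adjacent to the mark. Thus $\chi^{\mathsf{MP}}(G)=\chi^{\mathsf{MP}}(G_{r_0})$, and Lemma C.9 shows that MPNN does not count $F$. ∎
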